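\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Qset}{\mathcal{Q}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
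\DeclareMathOperator{\Var}{Var}

\title{Shortest Confidence Intervals for Payment Processes\\ from Aggregate Insurance Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-specific payment functions can be estimated from portfolio totals, but the known standard errors require individual histories. For non-Markov multi-state models with finitely many payment levels and independent right-censoring, we construct uniformly valid root-$n$ confidence intervals from the totals alone. We prove that their length is locally asymptotically minimax at every regular model, including the constant, which is the value of a min-max variance problem. Censoring can strictly shorten the optimal interval.
\end{abstract}

\section{Introduction}\label{sec:intro}

Health and disability insurers calculate premiums and reserves from the average benefit in a few macro states, although the benefit of a single policy is determined by a much finer micro state. \citet{BC2026} showed that these averages can be estimated without a model for the micro level. Their estimator needs only two portfolio totals for each macro state: the number of policies and the payments. Their standard errors, however, are built from individual payment histories, and they emphasize that their uncertainty quantification is unavailable without such histories.

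This leaves open what can be said about the estimation error when only the totals are at hand, as may be the case for a reinsurer or a supervisor. For example, consider two portfolios in which half of the insured draw a high benefit at any time. In the first, everybody alternates quickly between a high and a low benefit. In the second, nearly everybody keeps the same benefit, and a small group produces all the transitions. The expected totals and transition counts agree, while the variances of the estimator can differ by an arbitrarily large factor.

This paper determines how accurate inference from the totals can be. We construct a confidence interval that is asymptotically valid uniformly over non-Markov models and has asymptotic length
\[
2z_{1-\gamma/2}\,\frac{\sigma_*}{\sqrt n},\qquad \sigma_*^2=\inf_\beta\,\sup_Q V(\beta,Q).
\]
Here $Q$ runs through the micro models that are compatible with the totals, $\beta$ indexes corrections of the estimator at the censoring times, and $V$ is the asymptotic variance. We then prove that no valid interval based on the totals is shorter in the local asymptotic minimax sense. The competitor may be any function of the continuously observed totals. The bound holds in $n^{-1/2}$-neighbourhoods of \emph{every} regular model, including rapidly mixing Markov models whose true variance is far below $\sigma_*^2$.

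It follows that the true variance cannot in general be estimated from the totals, although root-$n$ inference is possible. It also follows that the uncorrected estimator, combined with its worst-case standard error, is in general not optimal. Finally, censoring can help, because a policy that leaves reveals its payment level through the drop in the total. In our example, censoring $63\%$ of the portfolio shortens the optimal interval by $36\%$.

Inference from aggregate multi-state data has classically relied on a Markov model, see \citet{KLV1983}. Sharp bounds for unidentified variances are known from randomized experiments, cf.\ \citet{AGL2014}. The closest precursor of our construction is \citet{CPM2021}, who minimize a worst-case variance for a finite vector of moments with unknown correlations and prove optimality among asymptotically linear estimators. Corrections by censoring martingales go back to \citet{RR1992}. Ours has the form by which the Aalen--Johansen estimator differs from inverse probability weighting, see \citet{Mao2026}, but with min-max coefficients.

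The lower bound uses diffuse local priors in the tradition of H\'ajek and Le Cam, cf.\ \citet{vdV1998}. It requires two further facts. First, the exact jump times of the totals carry no information beyond a Gaussian limit. A related effect is known for two unlinked samples, see \citet{BaiHsing2005} and \citet{JWX2025}, and \citet{CXZ2019} approximate superposed point processes in a weaker metric than we need. Second, the only linear statistics of the totals that are insensitive to local changes of the model are censoring martingales, and their variances are the same in all compatible models.

We consider sojourn payments with finitely many known levels. The sharp result concerns independent right-censoring, including the case of no censoring. Under delayed entry we obtain valid intervals, but we do not determine how much could be gained from independence of the entry times.

Section~\ref{sec:setup} introduces the model and the data, and Section~\ref{sec:minmax} studies the constant $\sigma_*$. The interval is defined in Section~\ref{sec:estimators}. We prove its validity in Section~\ref{sec:valid} and its optimality in Section~\ref{sec:optimal}. Section~\ref{sec:example} solves an example in closed form. The appendix contains the cited tools and the point process approximation.

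\section{Micro-level payment processes and aggregate data}\label{sec:setup}

A policy is described by a c\`adl\`ag jump process
\[
Z(t)=(X(t),r(t))\in\Z\subset\Xset\times\mathbb Z,\qquad t\in[0,T],
\]
on a finite state space. Here $X$ is the macro state and $r$ is the payment rate in a suitable monetary unit, so that $\dd A(t)=r(t)\,\dd t$. Micro states with the same macro state and the same rate are merged, which is harmless because no Markov property is assumed. The possible transitions form a known nonempty set $\mathcal E$ of pairs $(z,z')$ with $z\ne z'$. Let $\Omega$ be the set of paths with finitely many jumps, all in $\mathcal E$. We write $J$ for the number of jumps and $P$ for the law of $Z$.

Put $W_i(t)=P(X(t)=i)$ and $b_i(t)=\E[r(t)\mid X(t)=i]$. The macro-level payment functions of \citet[Theorem~2.1]{BC2026} are $B_i(\dd t)=b_i(t)\,\dd t$. Our target is
\[
\theta(P)=\sum_{i\in\Xset}\int_0^T w_i(t)\,B_i(\dd t)
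\]
for given bounded measurable weights $w_i$, where terms with $w_i\equiv0$ are omitted. This covers increments of $B_i$ as well as discounted and indexed values.

The censoring time $R\in(0,T]\cup\{\infty\}$ is independent of $Z$, with law $F$ and survival function $S(t)=F(R>t)$. Let $\phi(i,r)=(\mathbf e_i,r\mathbf e_i)\in\mathbb Z^d$, where $\mathbf e_i$ is the unit vector of macro state $i$. Further integer coordinates may be appended to $\phi$ if further totals are reported. For independent copies $(Z^p,R^p)_{p=1}^n$, we observe only
\[
\mathbb Y(t)=\frac1n\sum_{p=1}^nY^p(t),\qquad Y^p(t)=\1_{\{t<R^p\}}\phi(Z^p(t)),\qquad t\in[0,T].
\]
These are the exposure and payment totals of all macro states.

\begin{assumption}[Moments and positivity]\label{ass:basic}
At each fixed time, $Z$ almost surely has no jump. Moreover, $\E[J^2]\le\kappa$, the law $F$ has a hazard rate $\lambda\le\kappa$ on $(0,T]$, and $W_i\ge1/\kappa$ on $[0,T]$ whenever $w_i\not\equiv0$.
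\end{assumption}

We write $\mathcal C_\kappa$ for the class of these pairs $(P,F)$. Validity will require nothing more. For statements about length, we represent a path by its states $z_0,\dots,z_J$ and jump times $t_1<\dots<t_J$. Densities on $\Omega$ refer to counting measure for the states and Lebesgue measure for the times.

\begin{assumption}[Regularity]\label{ass:regular}
For some $K<\infty$, the law $P$ has a density between $K^{-1-J}$ and $K^{1+J}$. For some $t_0\in[0,T]$, the hazard rate $\lambda$ lies between $1/K$ and $K$ on $D=(t_0,T]$ and vanishes on $(0,t_0]$.
\end{assumption}

We then call $P$ and $(P,F)$ \emph{regular}. The case $D=\emptyset$ means no censoring. A law is regular if all initial probabilities are positive and the transition intensities along $\mathcal E$, which may depend on the whole past, lie between two positive constants. Every regular pair belongs to some $\mathcal C_\kappa$.

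The contribution $Y$ of a policy jumps by $\phi(z')-\phi(z)$ at a transition and by $-\phi(z)$ at censoring. These two kinds of jump sizes are distinct, since only the second changes the number of policies. Let $N_k(t)$ count the jumps of $Y$ of size $k$ in $(0,t]$, so that
\begin{equation}\label{eq:Ysum}
Y(t)=\phi(Z(0))+\sum_k k\,N_k(t).
\end{equation}
For a law $Q$ on $\Omega$ with $\E_Q[J]<\infty$, define
\[
\Gamma(Q,F)=\Big(\E_Q[\phi(Z(0))],\ \big(\E_{Q,F}[N_k(t)]\big)_{k,\,t\le T}\Big),
\]
and measure such families in the supremum norm. Different policies almost surely do not jump together. Hence the corresponding sample average $\widehat\Gamma$ can be read off from $\mathbb Y$.

Let $p_z(t)=Q(Z(t)=z)$, and let the \emph{flow} $\pi_e$ be the mean measure of the jump times along $e\in\mathcal E$. We use the same symbol for its density, if there is one. Counting jumps gives the balance equation
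\begin{equation}\label{eq:balance}
p_z(t)=p_z(0)+\sum_{z'}\big(\pi_{z'z}-\pi_{zz'}\big)([0,t]).
\end{equation}
Writing $e\sim k$ if the transition $e$ has size $k$, we have
\begin{equation}\label{eq:Gamma}
\E_{Q,F}[N_k(t)]=\sum_{e\sim k}\int_{(0,t]}S\,\dd\pi_e,\qquad
\E_{Q,F}[N_{-\phi(z)}(t)]=\int_{(0,t]}p_z(s-)\,F(\dd s).
\end{equation}
The next section studies the micro models that share a given value of $\Gamma$.

\section{Compatible models and the min-max variance}\label{sec:minmax}

Fix $(P,F)\in\mathcal C_\kappa$, and put
\[
\Qset(\eps)=\{Q:\|\Gamma(Q,F)-\Gamma(P,F)\|\le\eps\}.
\]
We call the members of $\Qset(0)$ \emph{compatible} with $P$, and write $\mathcal R$ for the convex set of regular compatible laws. By \eqref{eq:Gamma}, compatibility means that $Q$ and $P$ have the same
\begin{equation}\label{eq:compatible}
\sum_zp_z(0)\phi(z),\qquad \sum_{e\sim k}\pi_e\ \text{ for all }k,\qquad p(t)\ \text{ for $F$-almost all }t\le T.
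\end{equation}
By \eqref{eq:Ysum}, they then have the same mean $\bar\phi(t)=\E_P[\phi(Z(t))]$, and so the same $W_i$, $b_i$ and $\theta$.

For $\beta\in L^2=L^2([0,T],\R^d)$, define
\[
g(t,(i,r))=w_i(t)\frac{r-b_i(t)}{W_i(t)},\qquad
\zeta(t)=\int_t^Tg(s,Z(s))\,\dd s,\qquad
h_\beta(t,z)=\beta(t)\cdot\big(\phi(z)-\bar\phi(t)\big).
\]
With the censoring martingale $M(t)=\1_{\{R\le t\}}-\int_0^{t\wedge R}\lambda(s)\,\dd s$, set
\begin{equation}\label{eq:ell}
\ell_\beta=\int_0^T\frac{\1_{\{t<R\}}}{S(t)}\,g(t,Z(t))\,\dd t+\int_0^Th_\beta(t,Z(t))\,\dd M(t).
\end{equation}
The function $\ell_0$ is the influence function of the estimator of \citet{BC2026}. Since $\1_{\{t<R\}}/S(t)=1-\int_0^t\dd M/S$, we have $\ell_\beta=\zeta(0)+\int(h_\beta-\zeta/S)\,\dd M$. Conditioning on $Z$ gives, for every law $Q$,
\begin{equation}\label{eq:V}
\begin{split}
V(\beta,Q)&:=\E_{Q,F}[\ell_\beta^2]=\E_Q[\Psi_\beta],\\
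\Psi_\beta&:=\zeta(0)^2+\int_{(0,T]}\Big(h_\beta(t,Z(t))-\frac{\zeta(t)}{S(t)}\Big)^2F(\dd t).
\end{split}
\end{equation}
Here $g$ and $h_\beta$ are always those of $P$. For compatible $Q$, the variable $\ell_\beta$ is centered, and $V(\beta,Q)$ is its variance. Note that $V(\beta,Q)^{1/2}$ is Lipschitz in $\beta\in L^2$, uniformly in $Q$. We define
\begin{equation}\label{eq:sigma}
\overline V_\eps(\beta)=\sup_{Q\in\Qset(\eps)}V(\beta,Q),\qquad
\sigma_*^2=\sigma_*^2(P,F)=\inf_{\beta\in L^2}\overline V_0(\beta).
\end{equation}

The next theorem connects the two halves of the paper. The interval will guard against all nearly compatible laws, whereas the lower bound can use only regular laws that are exactly compatible.

\begin{theorem}[Min-max representation]\label{th:minmax}
Under Assumption~\ref{ass:regular}, for every $\beta\in L^2$,
\begin{equation}\label{eq:regularize}
\lim_{\eps\downarrow0}\overline V_\eps(\beta)=\overline V_0(\beta)=\sup_{Q\in\mathcal R}V(\beta,Q).
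\end{equation}
Moreover,
\begin{equation}\label{eq:maxmin}
\sigma_*^2=\sup_{Q\in\mathcal R}\ \inf_{\beta\in L^2}V(\beta,Q).
\end{equation}
\end{theorem}

\begin{proof}
Let $Q_n\in\Qset(\eps_n)$ with $\eps_n\to0$ and $V(\beta,Q_n)\to V_\infty$. For \eqref{eq:regularize}, it suffices to show that $\sup_{\mathcal R}V(\beta,\cdot)\ge V_\infty$.

\emph{Step 1: a limit.} Enlarge $\Omega$ by allowing $0\le t_1\le\dots\le t_J\le T$. The new space is a countable disjoint union of compact simplices. On it, $\Psi_\beta$ is bounded, and it is continuous by dominated convergence. By \eqref{eq:Gamma}, the means $\E_{Q_n}[J]$ are bounded. Along a subsequence, $Q_n$ therefore converges weakly to a law $Q$ with $\E_Q[\Psi_\beta]=V_\infty$, and the flows of $Q_n$ converge weakly to finite measures $\pi_e$.

Since $S$ is continuous and positive, the sums $\sum_{e\sim k}\pi_e$ agree with those of $P$. Hence each $\pi_e$ has a bounded density. The flows of $Q$ are at most $\pi_e$, by lower semicontinuity of integrals of nonnegative continuous functions. In particular, $Q$ has no jumps at fixed times, so the occupation probabilities of $Q_n$ converge pointwise to those of $Q$, which we call $p$. Passing to the limit, we see that $(p,\pi)$ satisfies \eqref{eq:balance} and agrees with $P$ in the quantities \eqref{eq:compatible}.

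\emph{Step 2: smoothing.} Given $\eps>0$, we construct a subprobability $Q'$ on $\Omega$, with bounded density and boundedly many jumps, whose flows and occupation masses satisfy
\begin{equation}\label{eq:subprob}
\pi'_e\le\pi_e,\qquad p'_z\le p_z+\eps,\qquad \int\Psi_\beta\,\dd Q'\ge V_\infty-\eps .
\end{equation}
Restrict $Q$ to $\{J\le j\}$, with $j$ so large that the integral of $\Psi_\beta$ drops by less than $\eps/2$. Replace each $t_i$ by $(1-\eta)t_i+\eta U_{(i)}$, where the $U_{(i)}$ are the order statistics of $J$ independent uniform variables on $[0,T]$. The resulting measure lives on $\Omega$ and has a bounded density.

Each $t_i$ has a density, and translations and dilations are continuous in $L^1$. So, as $\eta\to0$, the new flows $\pi^\eta_e$ converge in $L^1$ to those of the restricted measure. The occupation masses converge uniformly by \eqref{eq:balance}, and the integral of $\Psi_\beta$ converges by continuity. Finally, multiply the density of a path with transitions $e_i$ at times $t_i$ by
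\[
\prod_i\min\{1,\pi_{e_i}(t_i)/\pi^\eta_{e_i}(t_i)\}.
\]
This brings the flows below $\pi_e$ and does not increase the occupation masses. It removes a mass of at most $\sum_e\int(\pi^\eta_e-\pi_e)^+\dd t$, which tends to zero. Thus \eqref{eq:subprob} holds for small $\eta$.

\emph{Step 3: Markov completion.} The occupation probabilities $p^P$ and flow densities $\pi^P$ of $P$ are bounded, and bounded below by some $c>0$. For $\tau\in(0,1)$ and $\eps<\tau c/2$, put
\[
\tilde p=(1-\tau)(p-p')+\tau p^P,\qquad \tilde\pi=(1-\tau)(\pi-\pi')+\tau\pi^P .
\]
These functions lie between two positive constants and satisfy \eqref{eq:balance}. Let $\tilde P$ be the Markov measure with initial masses $\tilde p(0)$ and transition rates $\tilde\pi_{zz'}/\tilde p_z$. By uniqueness for the forward equation, as in \citet{DattaSatten2001}, it has occupation masses $\tilde p$ and flows $\tilde\pi$.

Hence $(1-\tau)Q'+\tilde P$ is a regular probability law with occupation probabilities $(1-\tau)p+\tau p^P$ and flows $(1-\tau)\pi+\tau\pi^P$. It belongs to $\mathcal R$, and its value is at least $(1-\tau)(V_\infty-\eps)$. Letting $\tau\to0$ proves \eqref{eq:regularize}.

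\emph{Step 4: interchange.} Let $\mathcal L$ be the space of functions $z\mapsto x\cdot\phi(z)$ with $x\in\R^d$. It contains the constants. By regularity, the functions $h_\beta$ form the closed subspace
\[
\Big\{h:\ h(t,\cdot)\in\mathcal L\ \text{ and }\ \textstyle\sum_zh(t,z)p^P_z(t)=0\ \text{ for almost all }t\in D\Big\}
\]
of $L^2(D\times\Z,\,p^P_z(t)F(\dd t))$. For $Q\in\mathcal R$ we have $V(\beta,Q)^{1/2}\ge\|h_\beta\|-C$ and $V(0,Q)\le C$. All infima may therefore be restricted to one ball of this subspace, which is weakly compact. The function $V$ is convex and continuous in $h_\beta$, hence weakly lower semicontinuous, and it is affine in $Q$. Now \eqref{eq:maxmin} follows from \eqref{eq:regularize} and the minimax theorem \ref{F:fan} of the appendix.
\end{proof}

The next section turns \eqref{eq:sigma} into a statistical procedure.

\section{Estimators}\label{sec:estimators}

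Let $\widehat F$ and $\widehat S$ be the empirical law and survival function of the $R^p$, and let $\widehat\phi=\mathbb Y/\widehat S$, with $0/0=0$. We obtain $\widehat W_i$, $\widehat b_i$ and $\widehat V(\beta,Q)$ by replacing $(\bar\phi,S,F)$ with $(\widehat\phi,\widehat S,\widehat F)$ in $W_i$, $b_i$ and $\E_Q[\Psi_\beta]$. The estimator of \citet{BC2026} is
\[
\widehat\theta_0=\sum_i\int_0^Tw_i(t)\,\widehat b_i(t)\,\dd t .
\]
We correct it by means of
\[
\mathbb U(t)=\frac1n\sum_{p=1}^n\1_{\{R^p\le t\}}\big(\phi(Z^p(R^p-))-\widehat\phi(R^p-)\big),
\]
which compares the policies that leave with the portfolio average. Since $\mathbb Y$ drops by $\phi(Z^p(R^p-))/n$ at time $R^p$, all these quantities are functions of $\mathbb Y$.

For $n\ge2$, put $q_n=\lceil\log n\rceil$ and $\eps_n=n^{-1/4}$. Divide $[0,T]$ into $q_n$ intervals of equal length. Let $\mathcal B_n$ consist of the functions $\beta$ that are constant on each of them, with coordinates bounded by $q_n$ in absolute value. Define
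\begin{align}
\widehat\Qset&=\{Q:\|\Gamma(Q,\widehat F)-\widehat\Gamma\|\le\eps_n\},\nonumber\\
\widehat\sigma^2&=\min_{\beta\in\mathcal B_n}\Big\{\sup_{Q\in\widehat\Qset}\widehat V(\beta,Q)+\frac{1+\|\beta\|_2^2}{q_n}\Big\},\label{eq:sigmahat}
\end{align}
with $\sup\emptyset=0$. The inner problem is linear in $Q$, and the outer problem is strictly convex. Let $\widehat\beta$ be the minimizer. Suprema of this kind are universally measurable, which suffices for our purposes.

For $\gamma\in(0,1)$ and a fixed $\bar\theta>\sup_P|\theta(P)|$, the estimator and the interval are
\begin{equation}\label{eq:interval}
\widehat\theta=\widehat\theta_0+\int_{(0,T]}\widehat\beta\cdot\dd\mathbb U,\qquad
\mathbb I_n=\Big[\widehat\theta\pm z_{1-\gamma/2}\frac{\widehat\sigma}{\sqrt n}\Big]\cap[-\bar\theta,\bar\theta].
\end{equation}
If a denominator in $\widehat V$ vanishes, we put $\mathbb I_n=[-\bar\theta,\bar\theta]$. The construction uses none of $\kappa$, $K$ and $D$.

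\section{Validity and length of the interval}\label{sec:valid}

For a regular pair $(P,F)$, let $\mathcal U_n(H)$ be the set of pairs $(\tilde P,\tilde F)$ with
\[
\Big|\frac{\dd\tilde P}{\dd P}-1\Big|\le\frac H{\sqrt n},\qquad \Big|\frac{\dd\tilde F}{\dd F}-1\Big|\le\frac H{\sqrt n}.
\]
For large $n$, these pairs lie in one class $\mathcal C_\kappa$. The likelihood ratio of the sample has second moment at most $e^{2H^2}$. So every event $G$ satisfies
\begin{equation}\label{eq:contig}
\sup_{\mathcal U_n(H)}\Prob_{\tilde P,\tilde F}(G)\le e^{H^2}\,\Prob_{P,F}(G)^{1/2}.
\end{equation}

\begin{theorem}[Uniform validity and length]\label{th:upper}
For every $\kappa$,
\[
\liminf_{n\to\infty}\ \inf_{(P,F)\in\mathcal C_\kappa}\Prob_{P,F}\big(\theta(P)\in\mathbb I_n\big)\ge1-\gamma .
\]
For every regular pair $(P,F)$ and every $H$,
\[
\sup_{\mathcal U_n(H)}\E_{\tilde P,\tilde F}\Big|\sqrt n\,|\mathbb I_n|-2z_{1-\gamma/2}\,\sigma_*(P,F)\Big|\longrightarrow0 .
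\]
\end{theorem}

We first compare \eqref{eq:sigmahat} with a deterministic problem. Let $\sigma_n^2$ and $\beta_n$ be the minimum and the minimizer of $\overline V_{\eps_n}(\beta)+(1+\|\beta\|_2^2)/q_n$ over $\mathcal B_n$.

\begin{proposition}[Uniform expansion]\label{prop:expansion}
Uniformly over $\mathcal C_\kappa$,
\[
\widehat\sigma^2=\sigma_n^2+O_\Prob(n^{-1/8}),\qquad
\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{p=1}^n\ell_{\beta_n}(Z^p,R^p)+O_\Prob(q_n^2n^{-1/16}).
\]
\end{proposition}

\begin{proof}
All constants below are uniform over $\mathcal C_\kappa$. Put $\Delta_n=\|\widehat\Gamma-\Gamma(P,F)\|$. Each $N_k$ is nondecreasing and at most $J+1$. The maximal inequality \ref{F:max} and \eqref{eq:Ysum} give
\begin{equation}\label{eq:Delta}
\E[\Delta_n^2]\le C/n,\qquad \|\widehat S-S\|_\infty+\|\widehat\phi-\bar\phi\|_\infty\le C\Delta_n .
\end{equation}

\emph{Step 1: the criterion.} Let $n$ be large, and work on the event $\{\Delta_n\le n^{-2/5}\}$, whose probability tends to one. By \eqref{eq:Gamma}, all members of $\widehat\Qset$ and of $\Qset(1)$ satisfy $\E_Q[J]\le C$. Their occupation probabilities thus have variation at most $C$. Integration by parts in \eqref{eq:Gamma} gives $\|\Gamma(Q,\widehat F)-\Gamma(Q,F)\|\le C\Delta_n$, and so
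\[
\Qset(\eps_n-Cn^{-2/5})\subset\widehat\Qset\subset\Qset(\eps_n+Cn^{-2/5}).
\]
For $\beta\in\mathcal B_n$, the integrand in \eqref{eq:V} is bounded by $Cq_n^2$ and has variation at most $Cq_n^3(1+J)$. Hence $V(\beta,Q)\le Cq_n^2$ and $|\widehat V(\beta,Q)-V(\beta,Q)|\le Cq_n^3\Delta_n$ for these $Q$.

If $0<\eps<\eps'$ and $Q\in\Qset(\eps')$, then $(\eps/\eps')Q+(1-\eps/\eps')P\in\Qset(\eps)$. Since $V$ is nonnegative and affine in $Q$, this shows that $\overline V_\eps\le\overline V_{\eps'}\le(\eps'/\eps)\overline V_\eps$. Combining these bounds yields
\[
\sup_{\beta\in\mathcal B_n}\Big|\sup_{Q\in\widehat\Qset}\widehat V(\beta,Q)-\overline V_{\eps_n}(\beta)\Big|\le Cq_n^3n^{-3/20}\le n^{-1/8}.
\]
This proves the first claim. By strong convexity, it also gives $\|\widehat\beta-\beta_n\|_2^2\le2q_nn^{-1/8}$, and therefore
\begin{equation}\label{eq:betahat}
\|\widehat\beta-\beta_n\|_\infty\le Cq_nn^{-1/16}.
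\end{equation}

\emph{Step 2: linearization.} We have
\[
\widehat b_i(t)-b_i(t)=\frac{n^{-1}\sum_p\1_{\{t<R^p,\,X^p(t)=i\}}(r^p(t)-b_i(t))}{\widehat S(t)\widehat W_i(t)} .
\]
The numerator is $O(\Delta_n)$, and the denominator is $S(t)W_i(t)+O(\Delta_n)$. Thus
\[
\widehat\theta_0-\theta=\frac1n\sum_p\ell_0(Z^p,R^p)+O_\Prob(1/n).
\]
Next, $\widehat\phi(s-)$ is the average of $\phi(Z^p(s-))$ over the policies with $R^p\ge s$. The compensators therefore cancel in
\[
\mathbb U(t)=\frac1n\sum_p\int_0^t\big(\phi(Z^p(s-))-\widehat\phi(s-)\big)\,\dd M^p(s).
\]
The $M^p$ are orthogonal martingales in the filtration that contains all paths $Z^p$ from the start. So $\E|\mathbb U(t)|^2\le C/n$. By \eqref{eq:Delta}, replacing $\widehat\phi$ with $\bar\phi$ changes $\mathbb U(t)$ by a term with second moment at most $C/n^2$. Summing over the $q_n$ intervals and using \eqref{eq:betahat}, we get
\[
\int\widehat\beta\cdot\dd\mathbb U=\frac1n\sum_p\int_0^Th_{\beta_n}(t,Z^p(t))\,\dd M^p(t)+O_\Prob\big(q_n^2n^{-1/16-1/2}\big).\qedhere
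\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take any sequence of pairs in $\mathcal C_\kappa$. Since $\sigma_n^2\ge1/q_n$, Proposition~\ref{prop:expansion} gives $\widehat\sigma/\sigma_n\to1$ in probability, and its remainder is $o_\Prob(\sigma_n)$. The variables $\ell_{\beta_n}/\sigma_n$ are centered and bounded by $Cq_n^{3/2}=o(\sqrt n)$. Their variance is at most one, because the true law lies in $\Qset(\eps_n)$. By Lindeberg's theorem, every subsequence has a further subsequence along which $\sqrt n(\widehat\theta-\theta)/\widehat\sigma$ converges to a centered normal law with variance at most one. This proves validity.

Now fix a regular pair. Clearly $\sigma_n\ge\sigma_*$. Every $\beta\in L^2$ is an $L^2$-limit of elements of $\mathcal B_n$. The Lipschitz property of $V^{1/2}$ and \eqref{eq:regularize} give $\limsup_n\sigma_n^2\le\overline V_0(\beta)$. Hence $\sigma_n\to\sigma_*$, and $\sqrt n|\mathbb I_n|\to2z_{1-\gamma/2}\sigma_*$ in probability. By \eqref{eq:contig}, this holds uniformly over $\mathcal U_n(H)$.

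For a small $c>0$, the choice $\beta=0$ in \eqref{eq:sigmahat} shows that $\widehat\sigma\le C$ on $\{\Delta_n\le c\}$. The complement has probability $O(1/n)$ uniformly over $\mathcal C_\kappa$, and $|\mathbb I_n|\le2\bar\theta$. Convergence in mean follows.
\end{proof}

\section{Asymptotic optimality}\label{sec:optimal}

We now consider arbitrary, possibly randomized, intervals $I_n$ computed from $\mathbb Y$. We call them \emph{valid} if, at every regular pair and for every $H$,
\[
\liminf_{n\to\infty}\ \inf_{\mathcal U_n(H)}\Prob_{\tilde P,\tilde F}\big(\theta(\tilde P)\in I_n\big)\ge1-\gamma .
\]
This is weaker than the property established for $\mathbb I_n$. Under censoring, we need that the jumps of $\mathbb Y$ do not reveal the evolution of totals other than the reported ones.

\begin{assumption}[No hidden totals]\label{ass:closed}
Either $D=\emptyset$, or the following holds. If $u:\Z\to\R$ is such that $u(z')-u(z)$ is a function of $\phi(z')-\phi(z)$ for $(z,z')\in\mathcal E$, then $u\in\mathcal L$, that is, $u$ is a linear function of $\phi$.
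\end{assumption}

For $\phi(i,r)=(\mathbf e_i,r\mathbf e_i)$, this holds if the rates in each macro state are consecutive integers and every increase by one unit is a possible transition. Indeed, $u$ is then affine in $r$ within each macro state. The assumption also holds whenever the number of policies is reported for each payment level.

\begin{theorem}[Sharp lower bound]\label{th:lower}
Under Assumptions~\ref{ass:regular} and~\ref{ass:closed}, all valid intervals satisfy
\[
\lim_{H\to\infty}\ \liminf_{n\to\infty}\ \sup_{\mathcal U_n(H)}\sqrt n\,\E_{\tilde P,\tilde F}|I_n|\ \ge\ 2z_{1-\gamma/2}\,\sigma_*(P,F).
\]
Equality holds for the intervals \eqref{eq:interval}.
\end{theorem}

Before proving the theorem, we describe the linear statistics of the data. Let $\mathbb X$ be the set of pairs $(k,t)$, with $t\in(0,T]$ if $k$ is the size of a transition and $t\in D$ if $k=-\phi(z)$. Equip it with Lebesgue measure $\mu$, and regard $N=(N_k)$ as a point process on $\mathbb X$. Fix a state $z_*$. Let $\iota(z)\in\mathbb Z^{d_0}$ be the coordinates of $\phi(z)-\phi(z_*)$ in a basis of the lattice generated by these differences. By \eqref{eq:Ysum}, $\mathbb Y$ is a function of
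\[
\mathbb S_n=\Big(\sum_p\iota(Z^p(0)),\ \sum_pN^p\Big).
\]
For $f=(f_0,f_1)$ in the Hilbert space $\Hs=\R^{d_0}\oplus L^2(\mu)$, put
\[
L_f=f_0\cdot\iota(Z(0))+\int f_1\,\dd N.
\]
Define the mean $m=m(P,F)\in\Hs$ and the covariance operator $\Sigma$ by $\E[L_f]=\langle f,m\rangle$ and $\Var(L_f)=\langle f,\Sigma f\rangle$. Since $g(t,\cdot)\in\mathcal L$, the function $\ell_0$ is linear in $Y$. By \eqref{eq:Ysum}, there is thus an $a\in\Hs$ for which $\ell_0-L_a$ is constant.

A \emph{direction} is a pair $(\dot P,\dot F)$ of signed measures of mass zero, where $\dot P$ has a bounded density supported on $\{J\le1\}$ and $\dd\dot F/\dd F$ is bounded. The mean is bilinear in $(P,F)$. The perturbed pair $(P+\dot P/\sqrt n,F+\dot F/\sqrt n)$ therefore has mean and target
\begin{equation}\label{eq:local}
m+\frac v{\sqrt n}+O\Big(\frac1n\Big),\qquad \theta+\frac{\langle a,v\rangle}{\sqrt n}+O\Big(\frac1n\Big),\qquad v=m(\dot P,F)+m(P,\dot F).
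\end{equation}
For the second formula, differentiating the ratios $b_i$ gives the derivative $\int\zeta(0)\,\dd\dot P$. This equals $\langle a,v\rangle$, because $\int\ell_0\,\dd F=\zeta(0)$ and $\int\ell_0\,\dd P=0$.

By \eqref{eq:Gamma} and \eqref{eq:compatible}, formula \eqref{eq:local} holds with the same $m$, $\theta$, $a$ and $v$ if $P$ is replaced with any $P'\in\mathcal R$. Let $\mathcal T\subset\Hs$ be the linear space of all such $v$.

\begin{proposition}[Insensitive statistics]\label{prop:ancillary}
Under Assumptions~\ref{ass:regular} and~\ref{ass:closed}, for each $f\in\mathcal T^\perp$ there are $c\in\R$ and $\beta\in L^2$ such that
\[
L_f=c+\int_0^Th_\beta(t,Z(t))\,\dd M(t)
\]
almost surely under $(P',F)$, for every $P'\in\mathcal R$. In particular, $\Var(L_f)$ is the same for all $P'\in\mathcal R$.
\end{proposition}

\begin{proof}
Put $\psi(t,z)=f_1(-\phi(z),t)$ for $t\in D$, and
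\[
u(t,z)=\frac1{S(t)}\int_{(t,T]}\psi(s,z)\,F(\dd s).
\]
Let $h=\psi-u$ on $D$, and $h=0$ elsewhere. Then $u$ is absolutely continuous in $t$, with $u(T,\cdot)=0$ and $\partial_tu=-\lambda h$.

Orthogonality to the directions $(\dot P,0)$ means that $\int L_f\,\dd F$ equals a constant $c$ on almost all paths with at most one jump. For the constant path $z$, this reads
\[
f_0\cdot\iota(z)+u(0,z)=c .
\]
For a path with one jump $z\to z'$ of size $k$ at time $t$, it reads
\[
f_0\cdot\iota(z)+S(t)f_1(k,t)+u(0,z)-S(t)u(t,z)+S(t)u(t,z')=c .
\]
Hence $f_1(k,t)=u(t,z)-u(t,z')$ for almost all $t$. We substitute these identities into $L_f$ and expand $u(t,Z(t))$ between $0$ and $R\wedge T$:
\begin{align*}
L_f&=c-u(0,Z(0))-\sum_{t<R}\big(u(t,Z(t))-u(t,Z(t-))\big)+\1_{\{R\le T\}}\psi(R,Z(R))\\
&=c+\int_0^{R\wedge T}\partial_tu(t,Z(t))\,\dd t+\1_{\{R\le T\}}(\psi-u)(R,Z(R))\\
&=c+\int_0^Th(t,Z(t))\,\dd M(t).
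\end{align*}
If $D=\emptyset$, we are done. Otherwise, Assumption~\ref{ass:closed} gives $u(t,\cdot)\in\mathcal L$ for almost all $t$, and by continuity for all $t$. Differentiating yields $h(t,\cdot)\in\mathcal L$ almost everywhere. So $h(t,z)=\beta(t)\cdot\phi(z)$ for some $\beta\in L^2$.

Orthogonality to the directions $(0,\dot F)$ means that $\int L_f\,\dd P=c+\int\beta\cdot\bar\phi\,\dd M$ is $F$-almost surely constant. Its variance $\int(\beta\cdot\bar\phi)^2\,\dd F$ thus vanishes, and $h=h_\beta$. Finally, the variance of $L_f$ under $(P',F)$ is $\int\E_{P'}[h(t,Z(t))^2]\,F(\dd t)$, which is fixed by \eqref{eq:compatible}.
\end{proof}

We now combine this with the Gaussian approximation of $\mathbb S_n$ in Proposition~\ref{prop:gauss}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Equality for $\mathbb I_n$ follows from Theorem~\ref{th:upper}. Denote the left-hand side of the inequality by $L_*$. We may assume that $L_*<\infty$ and $\sigma_*>0$. Fix $0<\rho<\sigma_*$. By \eqref{eq:maxmin}, there is a $P'\in\mathcal R$ with $\inf_\beta V(\beta,P')>\rho^2$. Let $\Sigma'$ be the covariance operator under $(P',F)$.

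By Lemma~\ref{lem:cov}, the operators $\Sigma$ and $\Sigma'$ are bounded and at least $c\,\mathrm{Id}$ for some $c>0$, and $\Sigma'-\Sigma$ is Hilbert--Schmidt. Let $\Pi^\perp$ be the projection onto $\mathcal T^\perp$. Proposition~\ref{prop:ancillary} and polarization give
\begin{equation}\label{eq:twofacts}
\Pi^\perp(\Sigma'-\Sigma)\Pi^\perp=0,\qquad
\inf_{f\in a+\mathcal T^\perp}\langle f,\Sigma'f\rangle\ge\inf_\beta V(\beta,P')>\rho^2 .
\end{equation}

\emph{Step 1: two mixtures.} Choose orthonormal $v_1,v_2,\ldots\in\mathcal T$ with dense span in $\mathcal T$, together with directions that produce them. Fix $j$, and let $\Pi_j$ project onto the span of $v_1,\dots,v_j$. Draw $s\sim\mathcal N(0,j^2\,\mathrm{Id})$ in $\R^j$, and combine the first $j$ directions with coefficients $s$. The resulting direction produces $v_s=\sum_is_iv_i$.

Let $\mathbb M_n$ and $\mathbb M_n'$ be the joint laws of $(s,\mathbb S_n)$ when $(P,F)$ and $(P',F)$, respectively, are perturbed in this direction as in \eqref{eq:local}. If the perturbed measures are not nonnegative, we use the unperturbed pair. The pair used lies in the neighbourhood $\mathcal U_n(C_j|s|)$ of $(P,F)$ or $(P',F)$, for a constant $C_j$.

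Let $\Hs_l$, $E_l$ and $\mathsf K_{n,l}$ be the subspaces, projections and kernels of Proposition~\ref{prop:gauss}. The kernels are the same for $P$ and $P'$, because the means agree. Define $\widetilde{\mathbb M}_{n,l}$ by drawing $s$, then $y\sim\mathcal N(E_lv_s,E_l\Sigma E_l)$, and then the data from $\mathsf K_{n,l}(y,\cdot)$. Define $\widetilde{\mathbb M}'_{n,l}$ in the same way with $\Sigma'$. On outputs that are not possible values of $\mathbb S_n$, we extend $I_n$ arbitrarily. Applying Proposition~\ref{prop:gauss} for each $s$, Fatou's lemma and dominated convergence give
\begin{equation}\label{eq:mixapprox}
\lim_{l\to\infty}\limsup_{n\to\infty}\Big(\tv(\mathbb M_n,\widetilde{\mathbb M}_{n,l})+\tv(\mathbb M'_n,\widetilde{\mathbb M}'_{n,l})\Big)=0 .
\end{equation}

\emph{Step 2: the data do not separate the mixtures.} In the two Gaussian models, $y$ is centered, with covariances $A_l=E_l(\Sigma+j^2\Pi_j)E_l$ and $A_l+E_l(\Sigma'-\Sigma)E_l$ on $\Hs_l$. Put $\Theta_j=(c\,\mathrm{Id}+j^2\Pi_j)^{-1/2}$. Since $\Sigma\ge c\,\mathrm{Id}$, the map $\Theta_j^{-1}A_l^{-1/2}:\Hs_l\to\Hs$ is a contraction. By \ref{F:gauss}, the total variation distance between the two laws of $y$ is at most
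\[
\delta_j=\tfrac32\,\|\Theta_j(\Sigma'-\Sigma)\Theta_j\|_{\mathrm{HS}},
\]
for every $l$. Together with \eqref{eq:mixapprox}, this gives
\begin{equation}\label{eq:indist}
\limsup_{n\to\infty}\tv\big(\mathbb M_n(\mathbb S_n\in\cdot),\,\mathbb M'_n(\mathbb S_n\in\cdot)\big)\le\delta_j .
\end{equation}
The operators $\Theta_j$ are self-adjoint and uniformly bounded, and they converge strongly to $c^{-1/2}\Pi^\perp$. As $\Sigma'-\Sigma$ is Hilbert--Schmidt, \eqref{eq:twofacts} implies $\delta_j\to0$.

\emph{Step 3: the target remains uncertain.} In the model $\widetilde{\mathbb M}'_{n,l}$, the conditional law of $\langle a,v_s\rangle$, given $y$ and the data, is normal. Its variance is
\[
\min_{f\in\Hs_l}\Var\big(\langle a,v_s\rangle-\langle f,y\rangle\big)\ \ge\ \inf_{f\in\Hs}\Big\{j^2\|\Pi_j(a-f)\|^2+\langle f,\Sigma'f\rangle\Big\}.
\]
For large $j$, the right-hand side is at least $\rho^2$. Otherwise there would be $f^{j}$ with value below $\rho^2$ for infinitely many $j$. They are bounded, since $\Sigma'\ge c\,\mathrm{Id}$. A weak limit point $f$ satisfies $\Pi_i(a-f)=0$ for all $i$ and $\langle f,\Sigma'f\rangle\le\rho^2$, which contradicts \eqref{eq:twofacts}.

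\emph{Step 4: coverage forces length.} Let $j$ be large. Put $\chi(x)=2\Phi(x/(2\rho))-1$ for $x\ge0$, where $\Phi$ is the standard normal distribution function. This function is increasing, concave and Lipschitz, with values in $[0,1]$. For $\eta>0$, consider the event
\[
\langle a,v_s\rangle\in\sqrt n\,(I_n-\theta)+[-\eta,\eta].
\]
By validity at $(P',F)$, formula \eqref{eq:local} and Fatou's lemma, its $\mathbb M_n'$-probability has lower limit at least $1-\gamma$. By Step~3, its $\widetilde{\mathbb M}'_{n,l}$-probability is at most the mean of $\chi(\sqrt n|I_n|+2\eta)$. We use \eqref{eq:mixapprox}, let $\eta\to0$, and apply \eqref{eq:indist} to obtain
\[
1-\gamma\le\liminf_n\E_{\mathbb M_n'}\big[\chi(\sqrt n|I_n|)\big]\le\liminf_n\E_{\mathbb M_n}\big[\chi(\sqrt n|I_n|)\big]+\delta_j .
\]
Jensen's inequality, applied conditionally on $s$, gives
\[
\E_{\mathbb M_n}\big[\chi(\sqrt n|I_n|)\big]\le\chi\Big(\sup_{\mathcal U_n(H)}\sqrt n\,\E_{\tilde P,\tilde F}|I_n|\Big)+\Prob(C_j|s|>H).
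\]
Letting $n$, then $H$, and then $j$ tend to infinity yields $1-\gamma\le\chi(L_*)$. This means that $L_*\ge2z_{1-\gamma/2}\,\rho$, and $\rho<\sigma_*$ was arbitrary.
\end{proof}

\begin{corollary}[Estimable quantities]\label{cor:novariance}
Suppose that a statistic of $\mathbb Y$ converges in probability to a number $\vartheta(P,F)$ at every regular pair. Under Assumption~\ref{ass:closed}, $\vartheta(\cdot,F)$ is constant on $\mathcal R$. In particular, the asymptotic variance $V(0,P)$ of $\widehat\theta_0$ has no consistent estimator if $V(0,P)<\overline V_0(0)$ at some such pair.
\end{corollary}

\begin{proof}
Steps~1 and~2 above apply to every $P'\in\mathcal R$. Take $j$ with $\delta_j<1$. By \eqref{eq:contig}, the statistic converges to $\vartheta(P,F)$ under $\mathbb M_n$ and to $\vartheta(P',F)$ under $\mathbb M_n'$. By \eqref{eq:indist}, the limits agree. The last claim follows from \eqref{eq:regularize}.
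\end{proof}

\begin{remark}[Delayed entry]\label{rem:entry}
For an observation window $[L,R)$, add a macro state `not observed' with rate and weight zero, and regard the observed process as an uncensored path. If the window is independent of $Z$, the target is unchanged by the substitution formula of \citet[Proposition~3.2]{BC2026}. Theorem~\ref{th:upper} then gives valid root-$n$ intervals whenever the enlarged process satisfies Assumption~\ref{ass:basic}. Theorem~\ref{th:lower} shows that they are optimal when validity is required for all regular laws of the enlarged process. We do not claim optimality within the smaller model of independent windows.
\end{remark}

\section{Example: health insurance}\label{sec:example}

The disability model of \citet[Section~7]{BC2026}, restricted to ages $60$ to $70$, satisfies Assumptions~\ref{ass:regular} and~\ref{ass:closed}, so both main theorems apply to it. To obtain closed formulas, we consider a stationary model with a single macro state.

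Let the payment rates be $1,\dots,\bar r$, let $\mathcal E$ contain all steps of size $\pm1$, and take $w\equiv1$. Suppose that the true law $P$ is that of a stationary Markov chain with positive constant transition rates along $\mathcal E$. The statistician does not know this. Let $b$ and $\tau^2$ be the mean and the variance of the stationary distribution, so that $g=r-b$.

\begin{proposition}[Closed forms]\label{prop:example}
Without censoring,
\[
\sigma_*^2=T^2(\bar r-b)(b-1).
\]
For regular censoring with $D=(0,T]$ and $\lambda(t)(T-t)\le1$,
\[
\sigma_*^2=T^2\tau^2,\qquad \overline V_0(0)=\tau^2\,\E\Big[\Big(\int_0^{R\wedge T}\frac{\dd t}{S(t)}\Big)^2\Big]>\sigma_*^2 .
\]
\end{proposition}

\begin{proof}
Let $Q_j$ be the following law. With probability $1-1/j$, the path is constant, with a level drawn from a distribution $\xi$. With probability $1/j$, it follows the stationary chain with all transition rates multiplied by $j$. Then $Q_j$ has the same flows as $P$.

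Without censoring, $V(\beta,Q)=\E_Q[\zeta(0)^2]$. Take $\xi$ on $\{1,\bar r\}$ with mean $b$. Then $Q_j$ is compatible, and $V(\beta,Q_j)\to T^2(\bar r-b)(b-1)$. Conversely, every compatible law has $\E[r(t)]=b$ and $\E[(\bar r-r(t))(r(t)-1)]\ge0$. So $\Var(r(t))\le(\bar r-b)(b-1)$, and Minkowski's inequality gives the matching upper bound.

With censoring, take for $\xi$ the stationary distribution. Then $Q_j$ is compatible, and $V(\beta,Q_j)\ge\E_{Q_j}[\zeta(0)^2]\to T^2\tau^2$ for every $\beta$. For the upper bound, choose $\beta$ with $h_\beta=(T-t)(r-b)/S(t)$. By \eqref{eq:ell}, $\ell_\beta$ is the integral of $r(t)-b$ over $[0,T]$ against the measure
\[
\1_{\{t<R\}}\frac{1-\lambda(t)(T-t)}{S(t)}\,\dd t+\1_{\{R\le T\}}\frac{T-R}{S(R)}\,\delta_R(\dd t).
\]
This measure is nonnegative and has mass $T$. Every compatible law has $\Var(r(t))=\tau^2$ for almost all $t$. Minkowski's inequality, applied given $R$, yields $V(\beta,Q)\le T^2\tau^2$.

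The same argument with $\beta=0$ bounds $V(0,Q)$ by the stated expression, which is approached by $Q_j$. The strict inequality holds because $\int_0^{R\wedge T}\dd t/S(t)$ has mean $T$ and is not constant.
\end{proof}

For a numerical illustration, let $\bar r=10$ and $T=10$, and let the payment rate be redrawn uniformly with intensity $0.2$. Then $b=5.5$ and $\tau^2=8.25$. For a constant hazard rate $\lambda$, the true variance of the uncorrected estimator is
\[
V(0,P)=2\tau^2\int_0^T\!\!\int_s^Te^{\lambda s-0.2(t-s)}\,\dd t\,\dd s .
\]
The resulting asymptotic standard deviations are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & no censoring & $\lambda=0.1$\\
\hline
Uncorrected estimator, true value & $21.6$ & $26.6$\\
Uncorrected estimator, worst compatible value & $45.0$ & $34.4$\\
Optimal value $\sigma_*$ for aggregate data & $45.0$ & $28.7$\\
\hline
\end{tabular}
\end{center}
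By Corollary~\ref{cor:novariance}, the first row cannot be estimated from the totals. Without censoring, the loss of individual histories more than doubles the length of the interval, and by Theorem~\ref{th:lower} no valid method avoids this.

With $\lambda=0.1$, a fraction $1-e^{-1}\approx63\%$ of the policies is censored. The uncorrected estimator becomes less precise, yet the optimal interval becomes $36\%$ shorter. The exits identify the distribution of payment levels and thereby exclude portfolios that consist almost entirely of the lowest and the highest level. By Proposition~\ref{prop:example}, every fixed $\lambda\in(0,0.1]$ gives the same asymptotic gain.

\begin{thebibliography}{}

\bibitem[Aronow et~al., 2014]{AGL2014}
Aronow, P.~M., Green, D.~P., and Lee, D. K.~K. (2014).
\newblock Sharp bounds on the variance in randomized experiments.
\newblock {\em The Annals of Statistics}, 42(3):850--871.

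\bibitem[Bai and Hsing, 2005]{BaiHsing2005}
Bai, Z. and Hsing, T. (2005).
\newblock The broken sample problem.
\newblock {\em Probability Theory and Related Fields}, 131(4):528--552.

\bibitem[Barbour and Hall, 1984]{BarbourHall1984}
Barbour, A.~D. and Hall, P. (1984).
\newblock On the rate of Poisson convergence.
\newblock {\em Mathematical Proceedings of the Cambridge Philosophical Society}, 95:473--480.

\bibitem[Bladt and Christiansen, 2026]{BC2026}
Bladt, M. and Christiansen, M. (2026).
\newblock Payment process estimation in aggregated insurance models.
\newblock {\em arXiv:2606.31970}.

\bibitem[Cocci and Plagborg-M{\o}ller, 2021]{CPM2021}
Cocci, M.~D. and Plagborg-M{\o}ller, M. (2021).
\newblock Standard errors for calibrated parameters.
\newblock {\em arXiv:2109.08109}.

\bibitem[Cong et~al., 2019]{CXZ2019}
Cong, T., Xia, A., and Zhang, F. (2019).
\newblock A large sample property in approximating the superposition of i.i.d.\ point processes.
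\newblock {\em arXiv:1906.10008}.

\bibitem[Datta and Satten, 2001]{DattaSatten2001}
Datta, S. and Satten, G.~A. (2001).
\newblock Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models.
\newblock {\em Statistics \& Probability Letters}, 55:403--411.

\bibitem[Devroye et~al., 2018]{DMR2018}
Devroye, L., Mehrabian, A., and Reddad, T. (2018).
\newblock The total variation distance between high-dimensional Gaussians with the same mean.
\newblock {\em arXiv:1810.08693}.

\bibitem[Fan, 1953]{Fan1953}
Fan, K. (1953).
\newblock Minimax theorems.
\newblock {\em Proceedings of the National Academy of Sciences}, 39:42--47.

\bibitem[Jiao et~al., 2025]{JWX2025}
Jiao, S., Wu, Y., and Xu, J. (2025).
\newblock The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions.
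\newblock {\em arXiv:2503.14619}.

\bibitem[Kalbfleisch et~al., 1983]{KLV1983}
Kalbfleisch, J.~D., Lawless, J.~F., and Vollmer, W.~M. (1983).
\newblock Estimation in Markov models from aggregate data.
\newblock {\em Biometrics}, 39:907--919.

\bibitem[Last and Penrose, 2017]{LastPenrose2017}
Last, G. and Penrose, M. (2017).
\newblock {\em Lectures on the Poisson Process}.
\newblock Cambridge University Press.

\bibitem[Mao, 2026]{Mao2026}
Mao, L. (2026).
\newblock Aalen--Johansen as an augmented IPCW estimator.
\newblock {\em arXiv:2611.32026}.

\bibitem[Robins and Rotnitzky, 1992]{RR1992}
Robins, J.~M. and Rotnitzky, A. (1992).
\newblock Recovery of information and adjustment for dependent censoring using surrogate markers.
\newblock In {\em AIDS Epidemiology: Methodological Issues}, pages 297--331. Birkh\"auser.

\bibitem[van~der Vaart, 1998]{vdV1998}
van~der Vaart, A.~W. (1998).
\newblock {\em Asymptotic Statistics}.
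\newblock Cambridge University Press.

\bibitem[van~der Vaart and Wellner, 1996]{vdVW1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996).
\newblock {\em Weak Convergence and Empirical Processes}.
\newblock Springer.

\end{thebibliography}

\appendix

\section{Auxiliary and point process results}\label{app:tools}

We use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:fan} Let a real function be convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_y=\sup_y\min_x$ \citep{Fan1953}.
\item\label{F:max} For independent copies $N^p$ of a nonnegative, nondecreasing c\`adl\`ag process $N$,
\[
\E\Big[\sup_{t\le T}\Big|\frac1n\sum_pN^p(t)-\E[N(t)]\Big|^2\Big]\le \frac Cn\,\E[N(T)^2],
\]
with a universal $C$. This follows from \citet[Theorems~2.14.2 and~2.14.5]{vdVW1996} and the bracketing bound in \citet[Lemma~A.4]{BC2026}.
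\item\label{F:gauss} For positive definite matrices, $\tv(\mathcal N(0,A),\mathcal N(0,A'))\le\frac32\|A^{-1/2}(A'-A)A^{-1/2}\|_{\mathrm{HS}}$ \citep[Theorem~1.1]{DMR2018}.
\item\label{F:poisson} We have $\tv(\mathrm{Bin}(n,\eta),\mathrm{Poi}(n\eta))\le\eta$ \citep{BarbourHall1984}. Two Poisson processes with integrable intensities $\nu$ and $\nu'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\nu-\sqrt{\nu'}\|_2^2)$, and hence distance at most $\|\sqrt\nu-\sqrt{\nu'}\|_2$.
\item\label{F:chaos} For a Poisson process $\omega$ with finite intensity measure $\nu$, the multiple Wiener--It\^o integrals $\mathrm I_j$ of different orders are orthogonal, and $\E[\mathrm I_j(f)\mathrm I_j(f')]=j!\,\langle f,f'\rangle_{L^2(\nu^j)}$ for symmetric kernels. For bounded $h$,
\[
e_h:=e^{-\int h\,\dd\nu}\prod_{x\in\omega}(1+h(x))=\sum_{j\ge0}\frac{\mathrm I_j(h^{\otimes j})}{j!},
\]
see \citet[Chapters~12 and~18]{LastPenrose2017}.
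\end{enumerate}

We keep the notation of Section~\ref{sec:optimal}. Let $\mathbb X^+$ be $\mathbb X$ together with one point of $\mu$-mass one for each state $z\ne z_*$. The \emph{record} of a policy is the point process on $\mathbb X^+$ that consists of $N$ and, unless $Z(0)=z_*$, the point $Z(0)$. Then $\mathbb S_n$ is a function of the superposition of the $n$ records.

The \emph{components} of $\mathbb X^+$ are its intervals and its added points. For an added point $G$, let $\omega_G$ be the empty configuration. For an interval $G$ with jump size $k$, let $\omega_G$ be the record of an uncensored constant path in a state from which a jump of size $k$ is possible. Let $\Lambda$ be the finite measure $\sum_j\mu^{j}/j!$ on configurations, and write $|\omega|$ for the number of points of $\omega$. We call a record law \emph{$K$-regular} if it has a $\Lambda$-density $\mathsf p$ with
\[
\mathsf p(\omega)\le K^{1+|\omega|},\qquad \mathsf p(\omega_G)\ge1/K,\qquad \mathsf p(\omega_G+\delta_x)\ge1/K
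\]
for all components $G$ and almost all $x\in G$. By the Mecke formula, its factorial moment densities satisfy
\begin{equation}\label{eq:factorial}
\rho_j(x_1,\dots,x_j)=\int\mathsf p(\omega+\delta_{x_1}+\dots+\delta_{x_j})\,\Lambda(\dd\omega)\le C_0^j,
\end{equation}
where $C_0$ depends only on $K$ and $\mu$. Moreover, $\rho_1\ge1/K$.

\begin{lemma}[Records of regular pairs]\label{lem:cov}
The record law of a regular pair is $K$-regular for some $K$. Its covariance operator $\Sigma$ is bounded and at least $c\,\mathrm{Id}$ for some $c>0$. Two such operators that belong to the same mean $m$ differ by a Hilbert--Schmidt operator.
\end{lemma}

\begin{proof}
Since $\phi$ is injective, the record determines the path up to $R\wedge T$. An uncensored record has density $S(T)$ times the path density. A record censored at $t$ has density $\lambda(t)S(t)$ times the integral of the path density over all continuations after $t$. Summing the exponential series over the continuations gives the upper bound. The constant continuation gives the lower bound.

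The quadratic form of $\Sigma$ is
\[
\int f_1^2\rho_1\,\dd\mu+\iint f_1(x)f_1(x')\big(\rho_2(x,x')-\rho_1(x)\rho_1(x')\big)\,\mu(\dd x)\mu(\dd x')
\]
plus bounded terms of finite rank that involve $f_0$. By \eqref{eq:factorial}, this proves boundedness and the Hilbert--Schmidt claim. Let $z_G$ be the initial state in $\omega_G$, and put $\alpha=\E[L_f]$. Records with at most one jump give
\[
K\Var(L_f)\ge\sum_z(f_0\cdot\iota(z)-\alpha)^2+\sum_{G\subset\mathbb X}\int_G(f_0\cdot\iota(z_G)+f_1-\alpha)^2\,\dd\mu .
\]
Since $\iota(z_*)=0$ and the $\iota(z)$ span $\R^{d_0}$, the right-hand side is at least a positive multiple of $\|f\|^2$.
\end{proof}

Divide each interval of $\mathbb X$ into $2^l$ cells of equal length. Let $\Hs_l$ consist of the $f\in\Hs$ for which $f_1$ is constant on cells, and let $E_l$ be the projection onto $\Hs_l$.

\begin{proposition}[Gaussian approximation]\label{prop:gauss}
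Let $\mathsf P_n$ and $\mathsf P$ be $K$-regular record laws with means $m_n$ and $m$. Suppose that $\tv(\mathsf P_n,\mathsf P)\to0$ and $\sqrt n(m_n-m)\to v$ in $\Hs$, and let $\Sigma$ belong to $\mathsf P$. There are Markov kernels $\mathsf K_{n,l}$, depending only on $n$, $l$ and $m$, such that
\[
\lim_{l\to\infty}\limsup_{n\to\infty}\tv\Big(\mathrm{Law}_{\mathsf P_n}(\mathbb S_n),\ \mathcal N(E_lv,E_l\Sigma E_l)\,\mathsf K_{n,l}\Big)=0 .
\]
\end{proposition}

The proof rests on two lemmas. The first says that Poisson noise hides the dependence within a small group of records.

\begin{lemma}[Poisson noise]\label{lem:noise}
Consider $n\ge1$ independent copies of a point process on $\mathbb X^+$ with $\|\rho_j\|_{L^2(\mu^j)}\le B^j$ for all $j$. Add an independent Poisson process with bounded intensity $\nu\ge\alpha>0$. If $\varrho=8eB^2n/\alpha\le1/2$, then the superposition is within total variation distance $\varrho$ of the Poisson process with intensity $\nu'=\nu+n\rho_1$.
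\end{lemma}

\begin{proof}
Define $e_h$ as in \ref{F:chaos}, for the intensity $\nu'$. Under the law of the superposition, its mean is
\[
\Big[e^{-\int h\rho_1\dd\mu}\sum_{j\ge0}\frac1{j!}\int h^{\otimes j}\rho_j\,\dd\mu^j\Big]^n=\Big[1+\sum_{j\ge2}\frac1{j!}\int h^{\otimes j}c_j\,\dd\mu^j\Big]^n,
\]
where $c_j=\sum_i\binom ji\rho_i\otimes(-\rho_1)^{\otimes(j-i)}$. The linear term cancels, and $\|c_j\|_2\le(2B)^j$. Expanding the power and symmetrizing, we write this mean as $1+\sum_{j\ge2}\langle f_j,h^{\otimes j}\rangle$, with inner products in $L^2((\nu'\mu)^j)$.

Since $\nu'\ge\alpha$, the norm $\|f_j\|$ is at most $(2B/\sqrt\alpha)^j$ times the coefficient of $x^j$ in $(e^x-x)^n$. All these coefficients are nonnegative, and $e^x-x\le e^{x^2}$. So the coefficient is at most $\inf_{x>0}x^{-j}e^{nx^2}=(2en/j)^{j/2}$. With $j!\le j^j$, we get $j!\|f_j\|^2\le\varrho^j$.

Therefore $L=1+\sum_{j\ge2}\mathrm I_j(f_j)$ converges in $L^2$ under the Poisson law with intensity $\nu'$, and $\E[(L-1)^2]\le2\varrho^2$. By \ref{F:chaos}, $\E[Le_h]$ equals the mean computed above, for every bounded $h$. Laplace functionals determine finite signed measures, so $L$ is the density of the superposition. The distance is $\frac12\E|L-1|\le\varrho$.
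\end{proof}

\begin{lemma}[Continuity of superpositions]\label{lem:continuity}
For every $K$ and $\eps>0$, there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\mathsf P$ and $\mathsf P'$ be $K$-regular with
\[
\tv(\mathsf P,\mathsf P')\le\delta,\qquad \sqrt n\,\|\rho_1-\rho_1'\|_2\le\delta .
\]
Then the superpositions of $n$ independent records from $\mathsf P$ and from $\mathsf P'$ are within total variation distance $\eps$.
\end{lemma}

\begin{proof}
Fix $\eta,s\in(0,1/2)$, and let $\delta\le s$. With the common part $\mathsf C=\mathsf P\wedge\mathsf P'$, write
\[
\mathsf P=(1-s)\mathsf C+s'\mathsf D,\qquad \mathsf P'=(1-s)\mathsf C+s'\mathsf D',
\]
where $s'\in[s,2s]$ and $\mathsf D,\mathsf D'$ are probability laws.

We claim that the factorial moment densities of $\mathsf D$ and $\mathsf D'$ have $L^2$-norms at most $(3C_0)^j$, once $\delta$ is small in terms of $s$ and $K$. Since $s'\mathsf D=s\mathsf C+(\mathsf P-\mathsf C)$, it suffices that those of $\mathsf P-\mathsf C$, say $\tilde\rho_j$, have norms at most $s(2C_0)^j$. Here we enlarge $C_0$ so that \eqref{eq:factorial} also bounds the $L^2$-norms. For $2^{-j}\le s$, the required bound follows from \eqref{eq:factorial}. For the finitely many other $j$, the Cauchy--Schwarz inequality gives
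\[
\|\tilde\rho_j\|_2^2\le C_0^j\int|\omega|^j\,\dd(\mathsf P-\mathsf C)\le C_0^j\,\delta^{1/2}\Big(\int|\omega|^{2j}K^{1+|\omega|}\,\Lambda(\dd\omega)\Big)^{1/2}.
\]
This tends to zero with $\delta$, which proves the claim.

For a component $G$, let $\mathsf U_G$ be the law of $\omega_G$ together with, with probability $\eta$, one uniform point in $G$. By regularity, $(1-s)\mathsf C\ge c\sum_G\mathsf U_G$ for some $c>0$ that depends only on $K$ and $\mu$. We can thus generate both samples by giving each record a label. The label says whether the record is drawn from some $\mathsf U_G$, from the rest of $(1-s)\mathsf C$, or from $\mathsf D$ and $\mathsf D'$, respectively.

Condition on the labels. By Chebyshev's inequality, outside an event of probability $C/(sn)$, the label counts satisfy $n_G\ge cn/2$ for all $G$ and $n_{\mathsf D}\le2s'n$. The number of uniform points in $G$ is $\mathrm{Bin}(n_G,\eta)$. By \ref{F:poisson}, at a cost of $C\eta$, we may replace all uniform points with an independent Poisson process whose intensity $\nu$ is at least $\alpha=c'\eta n$.

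Now apply Lemma~\ref{lem:noise} to this process and the $n_{\mathsf D}$ records from $\mathsf D$ or $\mathsf D'$. If $s/\eta$ is small, then at a cost of $Cs/\eta$ we obtain two Poisson processes with intensities at least $\alpha$. These intensities differ by $n_{\mathsf D}(\rho_1-\rho_1')/s'$. By \ref{F:poisson}, the distance between the two processes is at most $n\|\rho_1-\rho_1'\|_2/\sqrt\alpha\le C\delta/\sqrt\eta$. The remaining points are independent of these processes and have the same law in both samples. The total distance is therefore at most
\[
C\Big(\eta+\frac s\eta+\frac\delta{\sqrt\eta}+\frac1{sn}\Big).
\]
Choose first $\eta$, then $s$, and finally $\delta$ and $n_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
\emph{Step 1: redrawing the times.} In this step, $m$, $m_n$ and $v$ denote the components in $L^2(\mu)$, and bars denote averages over cells or products of cells. Obtain $\mathsf P_n^l$ from $\mathsf P_n$ by redrawing each point of $\mathbb X$ independently within its cell, with density proportional to $m$. Define $\mathsf P^l$ from $\mathsf P$ in the same way. The density of $\mathsf P^l$ is
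\[
\bar{\mathsf p}(\omega)\prod_{x\in\omega\cap\mathbb X}\frac{m(x)}{\bar m(x)},
\]
and similarly for $\mathsf P_n^l$. Since $m$ lies between two positive constants, these laws are $K'$-regular, with $K'$ independent of $n$ and $l$. By martingale convergence and Scheff\'e's lemma, $\tv(\mathsf P^l,\mathsf P)\to0$. Moreover,
\[
\tv(\mathsf P_n^l,\mathsf P_n)\le2\tv(\mathsf P_n,\mathsf P)+\tv(\mathsf P^l,\mathsf P).
\]
The intensity of $\mathsf P_n^l$ is $m\bar m_n/\bar m$ on $\mathbb X$, and it is unchanged at the added points. As $n\to\infty$,
\[
\sqrt n\,(m\bar m_n/\bar m-m_n)\longrightarrow m\bar v/\bar m-v\quad\text{in }L^2(\mu),
\]
and the limit tends to zero as $l\to\infty$. By Lemma~\ref{lem:continuity}, we may therefore replace $\mathsf P_n$ with $\mathsf P_n^l$.

\emph{Step 2: the counts.} Fix $l$. Let $\Xi\in\mathbb Z^{d_l}$ consist of $\iota(Z(0))$ and the cell counts of one record, and let $\Xi_n$ be the sum over $n$ records. Its law is the same under $\mathsf P_n$ and $\mathsf P_n^l$. Under $\mathsf P_n^l$, we obtain $\mathbb S_n$ from $\Xi_n$ by placing the points independently in their cells, with density proportional to the intensity of $\mathsf P$.

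By regularity, there is a finite set of values of $\Xi$ whose probabilities are bounded below uniformly in $n$ and whose differences generate $\mathbb Z^{d_l}$. The characteristic functions of $\Xi$ thus satisfy $|\varphi_n(u)|\le e^{-c|u|^2}$ on $[-\pi,\pi]^{d_l}$. The third moments of $\Xi$ are bounded, and its covariance matrices converge.

Identify $f\in\Hs_l$ with the vector formed by $f_0$ and the cell integrals of $f_1$. Let $U$ be an independent uniform variable on $[0,1)^{d_l}$. Fourier inversion and dominated convergence show that the density of
\[
\big(\Xi_n+U-n\E_{\mathsf P}[\Xi]\big)/\sqrt n
\]
converges pointwise to that of $\mathcal N(E_lv,E_l\Sigma E_l)$. By Scheff\'e's lemma, the laws converge in total variation.

Let $\mathsf K_{n,l}$ map $y$ to the coordinatewise integer part of $n\E_{\mathsf P}[\Xi]+\sqrt n\,y$, replace negative cell counts with zero, and place the points as above. This kernel depends only on $n$, $l$ and $m$. It maps the law of the last display exactly to the law of $\mathbb S_n$ under $\mathsf P_n^l$, which completes the proof.
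\end{proof}

\end{document}
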